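# A Bartlett-Correctable Empirical Likelihood for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an empirical likelihood for moment condition models under serial dependence of unknown form. After a feasible Bartlett correction, its ratio statistics are chi-squared up to an error $O(\ell^2/T^2)$. Here $T$ is the sample size and the delay $\ell$ may be taken as $\lceil\log^2T\rceil$. Up to logarithms, this is the accuracy of the independent case; the known rate for blockwise empirical likelihood is $T^{-5/6}$. The criterion is computed by a linear recursion, without resampling. We assume that the moment indicators are stationary functions of i.i.d. innovations, with geometrically decaying dependence, moments of all orders and a nonsingular long-run variance. No Cramér condition is needed, so the data may be discrete. When the moment function is smooth and strongly identifies the parameter, the same rate holds with nuisance parameters and for the test of over-identifying restrictions.

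## 1. Introduction

With independent data, empirical likelihood (EL; Owen, 1988) gives confidence regions that require neither a variance estimate nor resampling. Under a Cramér condition, a scalar Bartlett factor reduces their coverage error to $O(T^{-2})$ (DiCiccio, Hall and Romano, 1991). This remains true with nuisance parameters and over-identification (Chen and Cui, 2006, 2007; Matsushita and Otsu, 2013).

Under dependence of unknown form, the known rates are much slower. The Bartlett-corrected blockwise EL of Kitamura (1997) has error $O(T^{-5/6})$ for smooth functions of means; see also Wang and Polonik (2019). The block bootstrap of Götze and Künsch (1996) reaches $T^{-3/4+\epsilon}$. The faster rates that we know of use more structure: martingale estimating functions (Mykland, 1995), indicators uncorrelated beyond a known lag (Hall and Horowitz, 1996; Andrews, 2002), or Gaussian data (Sun, Phillips and Jin, 2008). Refinements for non-Gaussian series also rest, as a rule, on the conditional Cramér condition of Götze and Hipp (1983). Without such a condition, the usual studentized mean is approximately normal at rate $T^{-1/2}$, and lattice data allow no better (Jirak and Wu, 2026).

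La Vecchia, Moor and Scaillet (2020; henceforth LMS) ask for inference that is both fast and higher-order correct. They resample the kernel-smoothed moment indicators of generalized EL (Smith, 2011) and invert a test. Their error bound contains the terms $B^{-q}+B/T$, where $B$ is the bandwidth and $q\le2$ for the smoothed variance estimator, so it is at best $T^{-2/3}$. For a subvector they obtain only conservative regions, and they impose Cramér conditions on both the data and the bootstrap.

In this paper we propose the Delayed Empirical Likelihood (DEL). Under the assumptions of Section 3, it has coverage error $T^{-2}$ up to logarithms, including for subvectors and for discrete data. To our knowledge, no EL for general weakly dependent series was known to come near this rate. The proof has three ingredients.

First, we delete from the dual form of EL every product of indicators whose dates are close. What remains has mean one, and so satisfies the Bartlett identities. Reading the dual form as a likelihood is due to Mykland (1995). The polynomial that remains is known in combinatorics as an independence polynomial (Shearer, 1985; Scott and Sokal, 2005).

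Second, we show that these identities make every smooth vector square root of the statistic normal to third order. For parametric likelihoods, related results are due to Bickel and Ghosh (1990) and Mykland (1999). Our version handles nuisance parameters and over-identification with no further calculation.

Third, we taper the first few observations. LMS notice that smoothing induces a taper, and they check that it preserves the Cramér condition. We show that a smooth taper can replace that condition. For independent data, Klartag and Sodin (2011) and Decrouez and Hall (2013) use unequal weights to reduce lattice effects to about $T^{-1}$. We need higher accuracy, for nonlinear statistics and under dependence, and obtain it from Weyl differencing and stationarity.

Section 2 describes the method. Section 3 gives the assumptions and the main theorem. Section 4 constructs the Bartlett factor and treats one-sided inference. The proofs are in the appendix.

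## 2. DEL methodology

### 2.1. The idea in the univariate case

Let $g_t(\beta)$, $t=1,\dots,T$, be moment indicators with $\mathbb E g_t(\beta_0)=0$. The EL statistic is twice the maximum over $\lambda$ of $\log\prod_t\{1+\lambda g_t(\beta)\}$. For independent data the product has mean one at $\beta_0$, like a likelihood ratio. Under dependence this fails, because the expanded product contains terms such as $\lambda^2g_tg_{t+1}$.

Choose an integer delay $\ell$ and weights $w_t=w(t/B)$, where $w$ is smooth and equals one on $[1,\infty)$. Put $x_t=w_t\lambda g_t(\beta)$, and keep only the terms whose dates are more than $\ell$ apart:

$$\Pi_t(\lambda,\beta)=1+\sum_{k\ge1}\ \sum_{\substack{1\le t_1<\dots<t_k\le t\\ t_{i+1}-t_i>\ell}}x_{t_1}\cdots x_{t_k}.\tag{1}$$

Separating the terms that contain $x_t$ gives

$$\Pi_t=\Pi_{t-1}+x_t\,\Pi_{t-\ell-1},\qquad \Pi_t=1\ \text{ for }t\le0.\tag{2}$$

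Thus $\Pi_T$ costs $O(T)$ operations. For $\ell=0$ and unit weights it is the ordinary product. If the indicators are $\ell$-dependent, then

$$\mathbb E\,\Pi_T(\lambda,\beta_0)=1\quad\text{for every }\lambda.\tag{3}$$

No long-run variance has to be supplied, since

$$\log\Pi_T=\sum_tx_t-\frac12\sum_{|s-t|\le\ell}x_sx_t+\cdots.$$

The quadratic term is the truncated-kernel estimator of the long-run variance. Its bias decays exponentially in $\ell$ under our assumptions.

### 2.2. Over-identification and nuisance parameters

Let $g_t(\beta)\in\mathbb R^r$ and $\beta=(\theta,\psi)\in\mathcal B\subset\mathbb R^p$, with $r\ge p$. The parameter of interest $\theta$ has dimension $p_1\le p$. We use (2) with $x_t=w_t\lambda^\top g_t(\beta)$, and define

$$\mathcal L(\beta)=2\log\max_{|\lambda|\le T^{-1/4}}\Pi_T(\lambda,\beta),\qquad \hat\beta=(\hat\theta,\hat\psi)\in\arg\min_{\mathcal B}\mathcal L.$$

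Near $\beta_0$, the constraint on $\lambda$ is slack with probability tending to one. We study three statistics, each with its number $d\geq1$ of degrees of freedom.

| Hypothesis | Statistic | $d$ |
|---|---|---|
| $\mathbb Eg_t(\beta_0)=0$ | $W_0=\mathcal L(\beta_0)$ | $r$ |
| $\theta=\theta_0$ | $W_1=\min_\psi\mathcal L(\theta_0,\psi)-\mathcal L(\hat\beta)$ | $p_1$ |
| Over-identifying restrictions | $W_2=\mathcal L(\hat\beta)$ | $r-p$ |

Throughout, $n=T/\ell$, and $F_d$ is the $\chi^2_d$ distribution function.

**Algorithm 1.**

1. Evaluate $\mathcal L$ by means of (2), and compute $\hat\beta$.
2. Compute the factor $\hat b$ of Section 4.1 for $W_1$, once, at $\hat\beta$.
3. Return $\mathcal C=\{\theta:\min_\psi\mathcal L(\theta,\psi)-\mathcal L(\hat\beta)\le(1+\hat b/n)F_{p_1}^{-1}(1-\alpha)\}$.

## 3. Theory

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. We call a process $Y_t=Y(\dots,\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1},\dots)$ *regular* if it has moments of all orders and, for some $c,C>0$,

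$$\big\|Y_0-\mathbb E[Y_0\mid\varepsilon_{-m},\dots,\varepsilon_m]\big\|_2\le Ce^{-cm},\qquad m\ge1.$$

**Assumption 1.** The process $g_t=g_t(\beta_0)$ is regular and has mean zero. The matrix $\Omega=\sum_{j\in\mathbb Z}\mathbb Eg_0g_j^\top$ is positive definite.

**Assumption 2.** The set $\mathcal B$ is compact and convex. Its interior contains $\beta_0$, which is the only zero of $\mathbb Eg_t(\beta)$. The function $g_t$ is infinitely differentiable, and $G=\mathbb E\,\partial g_t(\beta_0)/\partial\beta^\top$ has rank $p$. For each multi-index $\nu$, the process $\partial^\nu g_t(\beta)$ is regular uniformly in $\beta$, and $\sup_\beta|\partial^\nu g_t(\beta)|$ has moments of all orders.

**Assumption 3.** The delay satisfies $\ell/\log T\to\infty$ and $\ell=T^{o(1)}$. The taper length is $B=T^\gamma$ for a fixed $\gamma\in(0,1)$. The function $w\in C^\infty[0,\infty)$ is not constant and equals one on $[1,\infty)$.

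Assumption 1 covers stationary ARMA processes whose innovations have all moments, and functions of irreducible aperiodic finite Markov chains. It also covers the two-valued indicators that define a quantile of a regular series with bounded density. In each case $\Omega$ must be nonsingular, but no nondegeneracy is required of the squares or derivatives of $g_t$. Heavy-tailed indicators are excluded. Assumption 3 concerns only choices made by the user.

**Theorem 1.** *Let $W=W_0$ under Assumptions 1 and 3, or $W\in\{W_1,W_2\}$ under Assumptions 1–3. Let $b$ and $\hat b$ be as in Section 4.1. Then $b=O(1)$ and*

$$\text{(i)}\quad\sup_{x>0}\Big|\mathbb P(W\le x)-F_d(x)+\frac bn\,xF_d'(x)\Big|=O(\ell^2/T^2),$$

$$\text{(ii)}\quad\sup_{x>0}\Big|\mathbb P\{W\le(1+\hat b/n)x\}-F_d(x)\Big|=O(\ell^2/T^2).$$

With $\ell=\lceil\log^2T\rceil$, the error is $O(T^{-1}\log^2T)$ before correction and $O(T^{-2}\log^4T)$ after it. The statement for $W_0$ requires neither identification nor smoothness in $\beta$.

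The next result shows that this accuracy costs nothing at first order. It also addresses the connectedness of the region, for which LMS use a cubic approximation.

**Proposition 2.** *Under Assumptions 1–3, $\sqrt T(\hat\beta-\beta_0)$ converges in law to $N(0,\Sigma)$, where $\Sigma=(G^\top\Omega^{-1}G)^{-1}$. For every $K$, the set $\mathcal C$ is convex with probability $1-O(T^{-K})$. Moreover, $\sqrt T(\mathcal C-\hat\theta)$ converges in probability, in Hausdorff distance, to $\{y:y^\top\Sigma_{\theta\theta}^{-1}y\le F_{p_1}^{-1}(1-\alpha)\}$.*

**Remark.** The taper cannot be dropped. For independent random signs, unit weights and even $T$, the statistic $W_0$ has an atom of order $T^{-1/2}$ at zero. However, the taper affects only a fraction $T^{\gamma-1}$ of the sample. One could instead make blocks nearly independent by leaving gaps between them, but blocks of polylogarithmic length would then discard an inverse polylogarithmic fraction.

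## 4. Implementation aspects

Our results are asymptotic, and we do not study finite-sample performance.

### 4.1. Estimation of the Bartlett factor

Put $u_t=\Pi_t/\Pi_{t-1}$. Let $\xi_t(\beta)$ collect the Taylor coefficients at the origin, of total degree at most $J$, of

$$(\lambda,v)\mapsto\ell\log u_t(\lambda/\sqrt\ell,\ \beta+v/\sqrt\ell).$$

Set $A(\beta)=T^{-1}\sum_t\xi_t(\beta)$ and $A=A(\beta_0)$. The Taylor polynomial of $\log\Pi_T(\lambda/\sqrt\ell,\beta_0+v/\sqrt\ell)$ is then $n\,l(\lambda,v;A)$, where

$$l(\lambda,v;a)=\lambda^\top z_a-\tfrac12\lambda^\top\Omega_a\lambda+\lambda^\top G_av+\cdots$$

denotes the polynomial with coefficient vector $a$. Every term contains $\lambda$.

Call $a$ *central* if $z_a=0$, $\Omega_a$ is positive definite and $G_a$ has rank $p$. Near a central vector, the implicit function theorem gives an analytic local maximum $M(v;a)=2\max_\lambda l(\lambda,v;a)$. Using local minima in $v=(v_\theta,v_\psi)$, define

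$$f_0(a)=M(0;a),\qquad f_1(a)=\min_{v_\theta=0}M-\min_vM,\qquad f_2(a)=\min_vM.$$

At a central vector, the derivatives of these functions are known rational functions of $a$, obtained by reverting power series.

Let $\kappa_j$ be $n^{j-1}$ times the $j$th cumulant tensor of $A$. For the statistic $W_i$, put $f=f_i$ and

$$b=\frac1d\Big\{\frac16\nabla^3f(\kappa_1)[\kappa_3]+\frac18\nabla^4f(\kappa_1)[\kappa_2\otimes\kappa_2]\Big\},\tag{4}$$

where brackets denote contraction.

The substitution $l\mapsto\epsilon^{-2}l(\epsilon\lambda,\epsilon v)$ divides $f$ by $\epsilon^2$. Hence a coefficient of degree $k\ge3$ enters $f$ only at order $k$ or more in $z_a$. It follows that $b$ does not depend on $J\ge4$, and we compute with $J=4$.

Let $\xi_t^{(i)}$ be $\xi_t$ computed, with unchanged weights, from the data shifted by $16i\ell$ dates. The shift is forward if $t\le T/2$ and backward otherwise. For $j=2,3$, set

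$$\hat\kappa_j(\beta)=\frac1{T\ell^{j-1}}\sum_{\substack{t_1,\dots,t_j\\ \max t_i-\min t_i\le8\ell}}\ \bigotimes_{i=1}^j\big\{\xi_{t_i}(\beta)-\xi_{t_i}^{(i)}(\beta)\big\}.\tag{5}$$

Let $\hat\kappa_1(\beta)$ be $A(\beta)$ with its component $z$ set to zero. We obtain $\hat b$ by inserting the $\hat\kappa_j(\hat\beta)$ in (4), and we put $\hat b=0$ if $\hat\kappa_1$ is not central. For $W_0$ we omit $v$ throughout and evaluate at the hypothesized value.

### 4.2. One-sided limits and confidence curves

Let $\theta$ be scalar and $R_1=\operatorname{sign}(\hat\theta-\theta_0)\sqrt{W_1}$. The corresponding signed root $\rho_1$ of $f_1$ is smooth (Lemma 4). Put $\mu=\frac12\nabla^2\rho_1(\kappa_1)[\kappa_2]$, and let $\hat\mu$ be its plug-in estimate. Appendix A.5 constructs, in the same way, an estimate $\hat\eta$ of the second-order variance term of $R_1-\hat\mu/\sqrt n$.

**Corollary 3.** *Under Assumptions 1–3 with $p_1=1$, the statistic $R^*=(R_1-\hat\mu/\sqrt n)\{1-\hat\eta/(2n)\}$ satisfies*

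$$\sup_x|\mathbb P(R^*\le x)-\Phi(x)|=O\{(\ell/T)^{3/2}\}.$$

Varying the hypothesized value gives one-sided $p$-values with this accuracy, and hence a confidence curve of the kind used by LMS.

## Appendix: Proofs

Sections A.1 and A.2 express the statistics as smooth functions of averages. Section A.3 shows that the laws of such functions are determined, to the required order, by their Hermite moments. Section A.4 bounds these moments using (3), and Section A.5 concludes.

We put $\delta=n^{-1/2}$ and $J=24$. A quantity is *negligible* if it is $O(T^{-K})$ for every $K$. An event is *overwhelming* if its complement has negligible probability. For $W_0$, delete $v$ and all derivatives in $\beta$ from what follows; Assumption 2 is then not used.

### A.1. Local averages

Let $X_t$ collect the vectors $\ell^{-|\nu|/2}\partial^\nu g_t(\beta_0)$ up to a fixed large order. Its mean is $O(\ell^{-1/2})$. By interpolation, the approximation that defines regularity is geometric in every $L^q$. Hence a joint cumulant of $X_{t_1},\dots,X_{t_k}$ decays exponentially in the largest gap between consecutive dates. For coordinates $X^1,\dots,X^k$ and an interval $I$ of length $O(\ell)$, this gives

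$$\sum_{t_1,\dots,t_k\in I}|\mathbb EX^1_{t_1}\cdots X^k_{t_k}|=O(\ell^{k/2}).\tag{6}$$

Indeed, in the moment–cumulant formula a singleton contributes $O(\ell^{1/2})$, and any other block contributes $O(\ell)$.

A *local average* is a finite sum of expressions

$$n^{-1}\ell^{-j/2}\sum_{t=1}^T\sum_kc_k(t)\,X^1_{t+k_1}\cdots X^j_{t+k_j},\qquad k_1=0,\quad|k_i|\le C\ell.\tag{7}$$

The $c_k(t)$ are deterministic and uniformly bounded. For $C\ell<t\le B$ they are smooth functions of $t/B$, with each derivative bounded uniformly in $k$ and $T$.

Replace $X_t$ by its conditional expectation given $\varepsilon_s$, $|s-t|\le\ell/2$. Since $\ell/\log T\to\infty$, each local average changes negligibly in every $L^q$. From now on, local averages and their cumulants refer to this $\ell$-dependent version, for which (3) is exact.

Group the values of $t$ in (7) into blocks of length $\ell$. By (6), a local average is $n^{-1}$ times a sum of $\lceil n\rceil$ variables with bounded moments of every order. These variables are independent beyond a fixed distance. For any vector $A$ of local averages, therefore, $\kappa_j=O(1)$ and

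$$U=\sqrt n\,(A-\kappa_1)$$

has bounded moments. We write $U=(U_z,U')$, where $U_z=T^{-1/2}\sum_tw_tg_t$. Note that $\operatorname{Var}U_z\to\Omega$.

### A.2. Stochastic expansion of the statistics

**Lemma 4.** *The vector $A$ of Section 4.1 consists of local averages. On a neighbourhood of $\kappa_1$ of fixed size, there is a smooth map $\rho=(\rho_1,\rho_2,\rho_3)$ into $\mathbb R^r$, not depending on $T$, such that*

$$|\rho|^2=f_0,\qquad|\rho_1|^2=f_1,\qquad|\rho_2|^2=f_2.$$

*Its blocks have dimensions $p_1$, $r-p$ and $p-p_1$. We have $\rho(\kappa_1)=0$ and $\nabla\rho(\kappa_1)U=\Gamma U_z$ with $\operatorname{Var}(\Gamma U_z)=I_r$. On an overwhelming event, $W_i=nf_i(A)+O(T^{-5})$ and, if $p_1=1$, $R_1=\sqrt n\rho_1(A)+O(T^{-5/2})$.*

**Proof of Lemma 4 and Proposition 2.**

*Coefficients.* By (2),

$$u_t=1+x_t/(u_{t-1}\cdots u_{t-\ell}).$$

If the $x_s$ are complex with $|x_s|\le1/(8\ell)$, induction gives $|u_t-1|\le1/(4\ell)$. So $\log u_t$ is analytic and bounded by one on this polydisc.

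By the recursion, a monomial of degree $j$ in $\log u_t$ contains $x_t$ and no date before $t-(j-1)\ell$. To find its coefficient, we may set all other variables to zero in (1). The coefficient thus depends only on the multiplicities and on which of the dates lie within $\ell$ of one another. It is therefore bounded and translation invariant. Multiplying by the weights gives the form (7).

*The root.* The vector $\kappa_1$ is bounded, with $z_{\kappa_1}=0$, $\Omega_{\kappa_1}=\operatorname{Var}U_z\to\Omega$ and $G_{\kappa_1}\to G$. For large $T$ it stays in a compact set of central vectors with $(\Omega_a,G_a)$ close to $(\Omega,G)$. We work in a neighbourhood of that set.

Suppose that a smooth function $h$ has a definite Hessian and a critical point $\hat y$ near zero. Taylor's formula with integral remainder gives $|h(0)-h(\hat y)|=|Q^{1/2}\hat y|^2$, where $Q$ is positive definite and smooth in any parameters. We apply this three times:

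- to $\lambda\mapsto2l$, which gives $M(v;a)=|\sigma(v;a)|^2$ with $\sigma\in\mathbb R^r$;
- to $v_\theta\mapsto\min_{v_\psi}M$, which gives $\rho_1$;
- to $v_\psi\mapsto M((0,v_\psi);a)$, which gives $\rho_3$.

At the minimizer of $M$, the vector $\sigma$ is orthogonal to the columns of $\nabla_v\sigma$, a matrix close to $\Omega^{-1/2}G$. Let $\rho_2$ be its coordinates in a smoothly chosen orthonormal basis of their orthogonal complement. The three squared norms add up to $f_0$.

Since $f_0=z_a^\top\Omega_a^{-1}z_a+O(|z_a|^3)$, the map $\rho$ vanishes on $\{z_a=0\}$ and $\Gamma^\top\Gamma=\Omega_{\kappa_1}^{-1}$. This gives $\operatorname{Var}(\Gamma U_z)=I_r$.

*Localization.* Fix a small $\epsilon>0$. Consider the event on which:

- $|U|\le T^\epsilon$;
- every $g_t$, $t\le T$, and its derivatives up to a fixed order are bounded by $T^\epsilon$ on $\mathcal B$;
- $\sup_\beta|T^{-1}\sum_tw_t\{g_t(\beta)-\mathbb Eg_t(\beta)\}|\le T^{\epsilon-1/2}$.

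It is overwhelming by Markov's inequality. For the last condition, use the summability of cumulants, a grid of mesh $T^{-1}$ and the derivative bound.

On this event, Cauchy's inequalities and the chain rule bound the derivatives of $\Lambda=T^{-1}\log\Pi_T$, up to order $J+1$, by $T^{C\epsilon}$ on $\{|\lambda|\le T^{-1/4}\}\times\mathcal B$.

Assumption 2 implies $|\mathbb Eg_t(\beta)|\ge c|\beta-\beta_0|$. If $|\beta-\beta_0|\ge T^{-1/3}$, take $\lambda$ of length $T^{-2/5}$ in the direction of $\sum_tw_tg_t(\beta)$. Then $\Lambda\ge cT^{-11/15}-T^{C\epsilon-4/5}$, and so $\mathcal L(\beta)\ge T^{1/4}$.

If $|\beta-\beta_0|\le T^{-1/3}$, the Hessian blocks of $\Lambda$ are

$$\Lambda_{\lambda\lambda}=-\Omega+o(1),\qquad\Lambda_{\lambda\beta}=G+o(1),\qquad\Lambda_{\beta\beta}=o(1).$$

The maximizer in $\lambda$ is therefore $O(T^{-1/3})$ and interior, and $\mathcal L$ has Hessian $2T\{\Sigma^{-1}+o(1)\}$. Also $\mathcal L(\beta_0)=O(T^{2\epsilon})$. Hence both the restricted and the unrestricted minimizers lie within $O(T^{\epsilon-1/2})$ of $\beta_0$.

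The same local statements hold for the Taylor polynomial of $\Lambda$, which differs from $\Lambda$ by at most $T^{C\epsilon-25/4}$ on this set. Therefore $W_i=nf_i(A)+O(T^{-5})$. By strong convexity, the exact and polynomial minimizers differ by $O(T^{-3})$ in $\beta$. The two signed roots can thus have opposite signs only when both are $O(T^{-5/2})$. This proves the lemma.

The first-order conditions give $\sqrt T(\hat\beta-\beta_0)=-\Sigma G^\top\Omega^{-1}U_z+o_p(1)$. The cumulants of $U_z$ converge to those of $N(0,\Omega)$. Finally, $\hat b=O(1)$ on an overwhelming event, by (13) below. So $\mathcal C$ is the projection of a sublevel set of $\mathcal L$ contained in the ball where the Hessian is $2T\{\Sigma^{-1}+o(1)\}$. This proves the proposition. ∎

### A.3. Edgeworth expansion without a Cramér condition

Let $U$ be built from any fixed number of local averages.

**Lemma 5.** *For fixed $c,K>0$, the quantity $\mathbb Ee^{i\omega^\top U}$ is negligible, uniformly over $\omega=(\omega_z,\omega')$ with*

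$$T^c\le|\omega_z|\le T^K,\qquad|\omega'|\le T^{-c}|\omega_z|.$$

**Proof.** Up to a constant, $\omega^\top U=\sum_ty(t)^\top V_t$. The stationary vector $V_t$ lists $g_t$ and then the monomials in (7) that occur in $U'$. It has dimension $T^{o(1)}$ and depends only on innovations within $m=C\ell$ dates of $t$. The first block of $y(t)$ is $T^{-1/2}w(t/B)\omega_z$. The other entries are $O(T^{-1/2}|\omega'|)$, and so are their derivatives in $t/B$ for $C\ell<t\le B$.

*Step 1: a seminorm.* Put $L=m^3$ and $I=(-m,L+m]$. Obtain $V_s'$ from $V_s$ by replacing $\varepsilon_1,\dots,\varepsilon_L$ with independent copies. For $x\in2L\mathbb Z$ and any sequence $y$, define

$$\|y\|_x=\Big\|\exp\Big\{i\sum_{s\in I}y(x+s)^\top(V_s-V_s')\Big\}-1\Big\|_2.$$

This is subadditive and even in $y$, and $\|y(\cdot+h)\|_x=\|y\|_{x+h}$.

Consider the $x$ with $x+I\subset[1,T]$. Condition on all innovations outside the corresponding intervals $(x,x+L]$. Up to a factor of modulus one, the characteristic function becomes a product of terms $\chi_x$, one for each interval. These terms are independent. By stationarity, $\mathbb E|\chi_x|^2=1-\|y\|_x^2/2$. Hence

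$$|\mathbb Ee^{i\omega^\top U}|\le\exp\Big(-\frac14\sum_x\|y\|_x^2\Big).\tag{8}$$

*Step 2: small, nearly constant sequences.* Suppose that a sequence $\tilde y$ equals $(y_0,0)+e(t)$ on $x+I$, where $|y_0|\le T^{-c'}$ and $|e(t)|\le T^{-c'}|y_0|$ for a fixed $c'>0$. We claim that, for large $T$,

$$\|\tilde y\|_x\ge|y_0|.\tag{9}$$

Let $\Theta$ be the phase in the definition of $\|\tilde y\|_x$. The sums of $g_s$ and of $g_s'$ over $m<s\le L-m$ are independent, and each has variance at least $c_1LI_r$. Therefore

$$\|\Theta\|_2\ge\big(c_2\sqrt L-Cm-T^{o(1)-c'}\big)|y_0|\ge2|y_0|.$$

Also $\|\Theta\|_4^2\le T^{o(1)}|y_0|^2$. Now (9) follows from $\|e^{i\Theta}-1\|_2\ge\|\Theta\|_2-\frac12\|\Theta\|_4^2$.

*Step 3: moderate frequencies.* Put $\varpi=T^{-1/2}|\omega_z|$. If $\varpi\le B^{-1/10}$, then (9) applies to $y$ whenever $x+I\subset(B,T]$. The sum in (8) is at least of order $T\varpi^2/L\ge T^{2c}/L$, which suffices.

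*Step 4: high frequencies.* Let $\varpi>B^{-1/10}$. Fix $j$ so large that $(T^KB^{1/5})^{1/j}\le B^{1/10}$. Since $w$ is smooth, nonconstant and flat at one, it is not a polynomial on $(0,1)$. Choose $u\in(0,1)$ with $w^{(j)}(u)\ne0$.

Let $h$ be the multiple of $2L$ nearest to $B(\varpi B^{1/5})^{-1/j}$. Then

$$\tfrac12B^{9/10}\le h\le2B^{1-1/(10j)},\qquad\varpi(h/B)^j\asymp B^{-1/5}.$$

For $x\in[uB,uB+h)$, the $j$th difference $\Delta_h^jy$ with step $h$ satisfies the hypothesis of Step 2, with

$$y_0=T^{-1/2}(h/B)^jw^{(j)}(u)\,\omega_z.$$

Indeed, the relative error is $O(h/B)+T^{o(1)-c}$. Subadditivity gives

$$\sum_{k=0}^j\binom jk\|y\|_{x+kh}\ge\|\Delta_h^jy\|_x\ge c_3B^{-1/5}.$$

The $h/(2L)$ progressions $\{x+kh\}$ are disjoint. Hence the sum in (8) is at least of order $B^{1/2}/L$, which again suffices. ∎

Write $\phi$ for the standard normal density. The Hermite polynomials $H_\nu$ are defined by $e^{\tau^\top x-|\tau|^2/2}=\sum_\nu\tau^\nu H_\nu(x)/\nu!$.

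**Theorem 6.** *Let $S=Z+P(U)\in\mathbb R^d$, where $Z=\Gamma U_z$ has variance $I_d$ and $P$ is a polynomial map of bounded degree with coefficients $O(\delta)$. Then, for some fixed $N\ge4$, uniformly over convex sets $D$,*

$$\mathbb P(S\in D)=\sum_{|\nu|\le N}\frac{\mathbb EH_\nu(S)}{\nu!}\int_DH_\nu\,\phi+O(T^{-2}).\tag{10}$$

*The same right-hand side applies to any statistic that is within $O(T^{-2})$ of $S$ on an overwhelming event.*

**Proof.** Put $K=4d+3$.

*Frequencies $T^{1/10}\le|\tau|\le T^K$.* Let $\chi$ be a smooth, compactly supported function equal to one on the unit ball. Put $\Psi(u)=\chi(u/T^\epsilon)e^{i\tau^\top P(u)}$, with $\epsilon$ so small that all derivatives of $P$ are $O(T^{-1/3})$ on the support. Derivatives of $\Psi$ of order $q$ are then $O\{(|\tau|T^{-1/10})^q\}$.

By integration by parts, $\hat\Psi$ has $L^1$ norm at most $T^C$ and negligible mass outside $|\zeta|\le|\tau|T^{-1/20}$. Up to a negligible error, Fourier inversion gives

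$$\mathbb Ee^{i\tau^\top S}=\int\hat\Psi(\zeta)\,\mathbb Ee^{i\tau^\top Z+i\zeta^\top U}\,d\zeta.$$

Lemma 5 shows that this is negligible.

*Frequencies $|\tau|\le T^{1/10}$.* We iterate the method of Tikhomirov (1980). Put $\varphi(\tau)=\mathbb Ee^{i\tau^\top Z}$. Call a variable $Y$ *local* if it has bounded moments and depends only on the innovations in boundedly many intervals of length $O(\ell)$.

Let $Z_Y$ be the sum of the terms of $Z$ that involve those innovations. Then $Z_Y/\delta$ is local, and independence gives

$$\mathbb E\big[(Y-\mathbb EY)e^{-i\tau^\top Z_Y}e^{i\tau^\top Z}\big]=0.$$

Expand the first exponential and use induction on $k$. This yields

$$\mathbb E[Ye^{i\tau^\top Z}]=q_Y(\delta\tau)\varphi(\tau)+O(|\delta\tau|^k),\tag{11}$$

where $q_Y$ is a polynomial of degree less than $k$ with bounded coefficients. The first terms of $q_Y(\delta\tau)$ are $\mathbb EY+i\tau^\top\operatorname{Cov}(Z,Y)$.

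Now $Z$ is $\delta$ times a sum of $\lceil n\rceil$ centred local variables. Hence

$$\nabla\varphi=\{-\tau+q(\tau)\}\varphi+O(\delta^{-1}|\delta\tau|^k),$$

where $q$ is a polynomial with $q(\tau)=O(\delta|\tau|^2)$. Integrating along rays gives

$$\varphi(\tau)=e^{-|\tau|^2/2+\tilde q(\tau)}+O(|\tau|\delta^{-1}|\delta\tau|^k),$$

where $\tilde q$ is a polynomial with $\tilde q(\tau)=O(\delta|\tau|^3)=O(T^{-1/6})$.

Expand $e^{i\tau^\top P(U)}$ to a fixed order, with remainder $O(T^{-K})$ in $L^1$. Each term is a combination of polynomially many local variables. Apply (11) with $k$ large, and expand $e^{\tilde q}$. We obtain

$$\mathbb Ee^{i\tau^\top S}=e^{-|\tau|^2/2}\pi(\tau)+O(T^{-K})$$

for a polynomial $\pi$ of degree at most some fixed $N\geq4$. Its coefficients are bounded, because it is bounded on the unit ball. By the first part of the proof, this relation holds for all $|\tau|\le T^K$.

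*The coefficients.* The function $e^{|\tau|^2/2}\mathbb Ee^{i\tau^\top S}-\pi(\tau)$ is $O(T^{-K})$ on the unit ball, and each of its derivatives is bounded there. Its Taylor polynomial of degree $NK$ is thus $O(T^{-K})$ for $|\tau|\le T^{-1/N}$. Its coefficients of degree at most $N$ are therefore $O(T^{1-K})$. At this cost we may take

$$\pi(\tau)=\sum_{|\nu|\le N}(i\tau)^\nu\,\mathbb EH_\nu(S)/\nu!.$$

*Inversion.* Convolve both measures in (10) with $N(0,T^{-6}I_d)$. The resulting densities differ by $O(T^{3d+1-K})$, and both have negligible mass outside the ball of radius $T$. Their total variation distance is therefore $O(T^{-2})$.

An $\epsilon$-neighbourhood of the boundary of a convex set has Gaussian measure $O(\epsilon)$, uniformly in the set (Bhattacharya and Ranga Rao, 1976, Corollary 3.2). The density in (10) is dominated by a multiple of the $N(0,2I_d)$ density. We can thus remove the smoothing at a cost $O(T^{-2})$, and likewise any perturbation of size $O(T^{-2})$. ∎

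### A.4. Consequences of the Bartlett identities

Fix $T$, and with it the tensors $\kappa_j$, but regard $\delta$ as an indeterminate. Let $\mathsf E$ be the linear functional on polynomials in $U$ that corresponds to mean zero and cumulants $\delta^{j-2}\kappa_j$, $j\ge2$. At $\delta=n^{-1/2}$ it is the true expectation. Put $A=\kappa_1+\delta U$ and

$$R=\delta^{-1}\rho(A).$$

This is a formal power series in $\delta$ whose coefficients are polynomials in $U$.

**Theorem 7.** *The series $\mathsf EH_\nu(R)$ is divisible by $\delta^{\min(|\nu|,4)}$.*

**Proof.** All computations are in formal power series. Let $\mathcal K(e)=\sum_{j\ge1}\kappa_j[e^{\otimes j}]/j!$. Write $l(\lambda,0;a)=e(\lambda)^\top a$, so that the entries of $e(\lambda)$ are monomials or zero.

For the actual data, $\exp\{n\,e(\lambda)^\top A\}$ agrees with $\Pi_T(\lambda/\sqrt\ell,\beta_0)$ up to degree $J$. Its expectation is $\exp\{n\mathcal K(e(\lambda))\}$. So (3) gives

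$$\mathcal K(e(\lambda))=O(\lambda^{J+1}).\tag{12}$$

Put $a(\lambda)=\nabla\mathcal K(e(\lambda))$ and $s(\lambda)=\rho(a(\lambda))$. Then $s(0)=0$, and $\nabla s(0)=\Gamma\operatorname{Var}U_z$ is invertible.

Let $\hat\lambda(a)$ maximize $e(\lambda)^\top a$. Differentiating (12) gives $\nabla e(\lambda)^\top a(\lambda)=O(\lambda^J)$, which is the first-order condition for this maximum at $a(\lambda)$. Hence

$$\hat\lambda(a(\lambda))=\lambda+O(\lambda^J).$$

Moreover $\frac12|\rho(a)|^2=e(\hat\lambda(a))^\top a$. By the envelope theorem, $\nabla\rho(a)^\top\rho(a)=e(\hat\lambda(a))$. Now consider

$$q(\lambda,y)=s(\lambda)^\top\rho(a(\lambda)+y)-\tfrac12|s(\lambda)|^2-e(\lambda)^\top(a(\lambda)+y).$$

The last three identities show that its constant and linear terms in $y$ are $O(\lambda^J)$. Also $q(0,y)=0$.

Substitute $\lambda=s^{-1}(\delta\tau)$. Then

$$\tau^\top R-\tfrac12|\tau|^2=\delta^{-2}e(\lambda)^\top A+\delta^{-2}q(\lambda,A-a(\lambda)).$$

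Let $\mathsf E_\lambda$ be defined like $\mathsf E$, with $\nabla^j\mathcal K(e(\lambda))$ in place of $\kappa_j$. For every polynomial $h$ we have the tilting identity

$$\mathsf E\Big[\exp\{\delta^{-2}e(\lambda)^\top A\}\,h\Big(\frac{A-a(\lambda)}\delta\Big)\Big]=\exp\{\delta^{-2}\mathcal K(e(\lambda))\}\,\mathsf E_\lambda h(U).$$

To check it, take the generating function $h(u)=\exp(\omega^\top u)$. Both sides then equal $\exp\{\delta^{-2}\mathcal K(e(\lambda)+\delta\omega)-\omega^\top a(\lambda)/\delta\}$. Consequently,

$$\sum_\nu\frac{\tau^\nu}{\nu!}\mathsf EH_\nu(R)=\exp\{\delta^{-2}\mathcal K(e(\lambda))\}\;\mathsf E_\lambda\exp\{\delta^{-2}q(\lambda,\delta U)\}.$$

Work modulo $\delta^{J-2}$. By (12), the first factor is one. In the second, we may drop the constant and linear terms of $q$ in $y$, and the remaining terms absorb the factor $\delta^{-2}$.

The right-hand side is then a power series in $(\lambda,\delta)$, and hence in $(\delta\tau,\delta)$. Its coefficient of $\tau^\nu$ is divisible by $\delta^{|\nu|}$. Since $J-2\ge4$, the theorem follows. ∎

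The proof uses only that $\rho$ is a smooth $r$-dimensional root of $f_0$. This is why its subvectors $\rho_1$ and $\rho_2$ need no separate treatment.

### A.5. Higher-order correctness of DEL

Each statistic below is approximated by a series of the form $\delta^{-1}\Xi(\kappa_1+\delta U,\delta^2)$, with $\Xi$ smooth. We use two facts about such series.

First, let $S$ be the Taylor polynomial of degree five in $\delta$. The remainder is $O(T^{-2})$ on an overwhelming event, so Theorem 6 applies. Since the $\kappa_j$ are bounded, $\mathbb EH_\nu(S)$ equals the formal Hermite moment, truncated after $\delta^3$, plus $O(\delta^4)$.

Second, the map $(\delta,U)\mapsto(-\delta,-U)$ commutes with $\mathsf E$ and changes the sign of the series. Its formal Hermite moment of order $\nu$ therefore contains only powers of $\delta$ with the parity of $|\nu|$.

**Proof of Theorem 1(i).** Let $\rho_*$ be $\rho$, $\rho_1$ or $\rho_2$ according to the statistic, and let $R_*$ be the corresponding part of $R$. By Lemma 4, $\sqrt W=\sqrt n|\rho_*(A)|+O(T^{-5/2})$ on an overwhelming event.

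Apply (10) to the ball $D=\{|y|^2\le x\}$. Terms with $|\nu|\ge4$ are $O(\delta^4)$ by Theorem 7. Terms in which $\nu$ has an odd entry integrate to zero. Apart from $\nu=0$, only the polynomials $y_i^2-1$ remain, and

$$\int_D(y_i^2-1)\phi=-2xF_d'(x)/d.$$

Thus

$$\mathbb P(W\le x)=F_d(x)-\frac{\mathbb E|S|^2-d}{d}\,xF_d'(x)+O(\delta^4).$$

Expanding $\delta^{-2}f(\kappa_1+\delta U)$ gives $\mathbb E|S|^2=d(1+b\delta^2)+O(\delta^4)$, with $b$ as in (4). This proves (i).

**Proof of Theorem 1(ii).** For $J=4$, the variables $\xi_t$ are independent at distances greater than $4\ell$. In each term of (5), the shifted copies are therefore independent of one another and of the unshifted variables, and they have the same means as the latter. Cumulants of orders two and three are central moments, and they vanish when the dates span more than $8\ell$. Hence $\mathbb E\hat\kappa_j(\beta_0)=\kappa_j$.

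The Taylor coefficients of $v\mapsto\hat\kappa_j(\beta_0+v/\sqrt\ell)$ have the form (7). Append those of degree at most $24$ to $A$, obtaining a vector $A^+$ of local averages.

By Section A.2, $\sqrt\ell(\hat\beta-\beta_0)$ is within $O(T^{-5/2})$ of the minimizer of $M(\cdot\,;A)$. That minimizer is a smooth function of $A$ which vanishes at $\kappa_1$. Hence, on an overwhelming event,

$$\hat b=\tilde b(A^+)+O(T^{-2}),\qquad\tilde b(\mathbb EA^+)=b,\tag{13}$$

for a fixed smooth function $\tilde b$. From now on $U$ is built from $A^+$.

The corrected statistic has the root $R'=R_*\{1+\delta^2\tilde b(A^+)\}^{-1/2}$. Modulo $\delta^3$ we have $R'=R_*-\frac12b\delta^2Z$, where $Z$ is the linear term of $R_*$.

At $\delta=0$ the functional $\mathsf E$ is Gaussian. By Hermite orthogonality, adding $\delta^2$ times a linear function of $U$ changes the coefficient of $\delta^2$ in $\mathsf EH_\nu$ only when $|\nu|=2$. Theorem 7 and parity therefore give $\mathsf EH_\nu(R')=O(\delta^4)$ for even $|\nu|\ge4$.

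The definition of $b$ and parity give $\mathsf E|R'|^2=d+O(\delta^4)$. The calculation in part (i), applied to $R'$, now proves (ii). ∎

**Proof of Corollary 3.** By the scaling argument of Section 4.1, $\mu$ does not depend on $J\ge4$. As in (13), $\hat\mu=\tilde\mu(A^+)+O(T^{-2})$ for a known smooth function with $\tilde\mu(\mathbb EA^+)=\mu$. Put

$$\eta=b-\mu^2-2n\,\nabla\rho_1^\top\operatorname{Var}(A^+)\nabla\tilde\mu,$$

with the gradients evaluated at $\mathbb EA^+$. This is the coefficient of $\delta^2$ in $\mathsf E\{R_*-\delta\tilde\mu(A^+)\}^2$.

Define $\hat\eta$ by estimating the cumulants of $A^+$ as in Section 4.1, with the constants $8$ and $16$ enlarged in proportion to the range of dependence of $A^+$. Set $\hat\mu$ or $\hat\eta$ to zero when it is undefined. The analogue of (13) holds for $\hat\eta$, after a further enlargement of $A^+$.

Modulo $\delta^3$, the series for $R^*$ is $R_*-\delta\mu$ plus $\delta^2$ times a linear function of $U$. Subtracting $\delta\mu$ multiplies the generating function of the Hermite moments by $e^{-\delta\mu\tau}$, which preserves the divisibility in Theorem 7. The linear function affects the coefficient of $\delta^2$ only for $\nu=2$.

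Thus $\mathsf EH_\nu(R^*)=O(\delta^3)$ for $\nu\ge3$. The same holds for $\nu=1$ and $\nu=2$, by parity and the choices of $\mu$ and $\eta$. Lemma 4 and Theorem 6, applied to half-lines, complete the proof. ∎
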